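# Stationary Matérn Fits to Nonstationary Surfaces: Jumps, Sampling Density and the Exponential Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Paciorek and Schervish (2006) suspected that a small Matérn smoothness compensates for unmodelled nonstationarity, and that this helps to explain the popularity of the exponential covariance. We determine how the stationary likelihood responds to a nonstationary surface. The sites are drawn independently from a continuous positive density on a bounded convex domain. The working model is isotropic, with free variance and with mean, range and smoothness in compact intervals. The surface must be bounded and have a local spectrum with a power-law tail, but it need not be Gaussian or even random.

For noisy observations, the maximum likelihood smoothness converges to the minimizer of an explicit function. The ratio of actual to reported mean squared error at the sites converges to the ratio of fitted to true smoothness. For noisy observations, and for exact observations under a mild regularity condition, a single number decides whether the estimate is consistent, too small or too large. Under uniform sampling, every bounded surface of bounded variation that jumps across a hypersurface drives the estimate to 1/2, the exponential value (in dimension at least two if observations are exact). Under nonuniform sampling the estimate can be inconsistent even for Matérn fields with smoothly varying parameters. For these, one additional variance parameter restores consistency if the sampling density is smooth and known.

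**Keywords:** smoothing; Gaussian process; kriging; misspecification; infill asymptotics

## 1 Introduction

Kriging is usually carried out with a stationary covariance, even when the surface is not believed to be stationary. Given observations $Y_i$ at sites $X_i\in\mathbb R^d$, the analyst adopts the working model

$$Y_i\sim \mathrm N(f(X_i),\eta^2),\quad i=1,\dots,n;\qquad f(\cdot)\sim\mathrm{GP}(\mu,\ \beta M_{\nu,\kappa}),\tag{1}$$

where $M_{\nu,\kappa}$ is the Matérn covariance with smoothness $\nu$ and inverse range $\kappa$. The parameters are estimated from the likelihood, and the estimate of $\nu$ is read as a statement about the surface. The value $\nu=1/2$ gives the exponential covariance.

Paciorek and Schervish (2006, sec. 4.4.1) gave reason to doubt this reading. For precipitation in Colorado, the posterior mean of $\nu$ was 0.7 under a stationary model and 16 under their nonstationary one, with a prior that excluded values below 0.5. They suggested that a small $\nu$ makes up for the inadequacy of stationarity when the surface changes faster than the sites can resolve, and that this is one reason why the exponential covariance is so widely used. They also noticed that the stationary estimates followed the part of the state that is both rougher and more densely sampled. These observations leave open why any particular value of $\nu$ should appear.

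Most of the relevant theory assumes a stationary Gaussian truth. Stein (1999) and Zhang (2004) identified the parameters that matter under infill asymptotics, and likelihood estimation of smoothness has been studied by Stein (1993), Chen, Owhadi, and Stuart (2021) and Korte-Stapff, Karvonen, and Moulines (2024). A recent preprint (arXiv:2612.19977) proves efficiency with and without a nugget, and notes that other fields require a different theory. Under misspecification, Bachoc (2018) treats expanding domains, while Karvonen and Bachoc (2021) study the variance estimate when $\nu$ is fixed at a wrong value.

For a fixed surface, Wahba (1985) analyzed the likelihood choice of a smoothing parameter. Knapik, Szabó, van der Vaart, and van Zanten (2016) and Karvonen (2023) relate the estimated smoothness to the regularity of the surface when the variance is not free, in which case orders of magnitude settle the question. When the variance is also estimated, the leading terms cancel and the answer depends on exact constants. The closest work, Petit (2022), treats this joint problem for equally spaced sites on a circle. We know of no earlier result on joint estimation for nonstationary surfaces at scattered sites.

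The value 1/2 has a precedent in physics. The directionally averaged spectrum of a medium with sharp interfaces decays like that of the exponential covariance (Porod 1951; Debye, Anderson, and Brumberger 1957). We borrow this fact. The question is whether the likelihood responds to the averaged spectrum. We find that it does under uniform sampling, and that otherwise it need not.

In this work, we describe a nonstationary surface by an exponent and a measure (Section 2). For independent random sites and an isotropic working model, we find the limit of the fit to noisy data (Section 3.1) and the exact condition for consistency with noise-free data (Section 3.2). We apply the results to the models of Paciorek and Schervish (Section 3.3), give a repair (Section 3.4), and compute the size of the sampling effect in an example (Section 4). We close with limitations and open questions (Section 5). Proofs are in the appendices.

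## 2 A class of nonstationary surfaces

### 2.1 Review of the Matérn likelihood

Write $\hat g(\omega)=\int e^{-i\omega\cdot x}g(x)\,dx$ and $s=\nu+d/2$. We normalize the Matérn covariance as

$$M_{\nu,\kappa}(x)=(2\pi)^{-d}\int e^{i\omega\cdot x}(\kappa^2+|\omega|^2)^{-s}\,d\omega .\tag{2}$$

Let $D\subset\mathbb R^d$ be bounded, open and convex. The sites are independent, with a density $q$ that is continuous and positive on $\bar D$. The data are

$$Y_i=f(X_i)+\eta_0e_i,$$

where the $e_i$ are independent standard normal variables, independent of the sites. The surface $f$ is fixed. If it is random, we take it to be independent of the sites and errors, and condition on it.

In model (1), the data have covariance matrix $V=\beta\,(M_{\nu,\kappa}(X_i-X_j))+\eta^2I$. The estimates minimize

$$\ell=\log\det V+(Y-\mu\mathbf 1)^TV^{-1}(Y-\mu\mathbf 1).$$

The parameters $\mu$, $\kappa>0$ and $\nu>0$ range over compact intervals, the last being $[\nu_-,\nu_+]$. The scale $\beta$ is unrestricted. Limits of random quantities are in probability.

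### 2.2 From stationarity to nonstationarity via the roughness measure

The high frequencies of a stationary Matérn field are described by an exponent and a constant. We replace the constant by a measure. Let $A_d$ be the area of the unit sphere in $\mathbb R^d$.

**Definition**—*A bounded, compactly supported function $f$ on $\mathbb R^d$ has roughness $(H,\lambda)$, where $H>0$ and $\lambda$ is a finite measure, if for every smooth function $\chi$,*

$$\lim_{t\to\infty}t^{2H}\int_{|\omega|>t}|\widehat{\chi f}(\omega)|^2\,d\omega=\frac{A_d}{2H}\int\chi^2\,d\lambda .\tag{3}$$

The exponent $H$ plays the role of the true smoothness, and $\lambda$ records where the fine-scale variation lies. A stationary field with covariance $\beta M_{\nu,\kappa}$, cut off smoothly outside $D$, has $H=\nu$ and $\lambda=\beta\,dx$ on $D$.

We assume throughout that the surface has an extension to $\mathbb R^d$ with roughness $(H,\lambda)$, where

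$$\lambda(D)>0,\qquad\lambda(\partial D)=0,\qquad\nu_-<H<\nu_+.$$

### 2.3 Examples

With $\bar\Sigma=(\Sigma(x)+\Sigma(y))/2$, the nonstationary Matérn covariance of Paciorek and Schervish (2006) is a constant multiple of

$$\sigma(x)\sigma(y)\,|\Sigma(x)|^{1/4}|\Sigma(y)|^{1/4}|\bar\Sigma|^{-1/2}\,M_{\nu_0,2\sqrt{\nu_0}}\big(\bar\Sigma^{-1/2}(x-y)\big).\tag{4}$$

Their hierarchical model lets the kernel matrices $\Sigma(x)$ vary smoothly. Their regional model takes them to be piecewise constant, which produces jumps at the borders. Both kinds of surface fit the definition.

**Proposition 1**—*(a) A bounded, compactly supported function of bounded variation has roughness $(1/2,\lambda)$. Here $\lambda$ is surface measure on the jump set, weighted by $(2\pi)^d/(\pi A_d)$ times the squared jump.*

*(b) Let $f$ be a Gaussian field with constant mean and covariance (4), with $\sigma>0$ and $\Sigma$ infinitely differentiable, cut off smoothly outside a neighborhood of $\bar D$. Almost surely, $f\in C^\alpha$ for all $\alpha<\nu_0$, and $f$ has roughness $(\nu_0,\theta\,dx)$, where on $D$*

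$$\theta(x)\propto\sigma(x)^2|\Sigma(x)|^{1/2}\int_{|u|=1}(u^T\Sigma(x)u)^{-\nu_0-d/2}\,du .\tag{5}$$

Part (a) is a form of Porod's law; see also Poliakovsky (2018). In (b), $\theta\propto\sigma^2\rho^{-2\nu_0}$ when $\Sigma=\rho^2I$. The proof is given in Appendix 1.

## 3 Limits of the stationary fit

The direction of the bias is determined by

$$\Delta_a=\frac{\int_Dq^a\log q\,d\lambda}{\int_Dq^a\,d\lambda}-\frac{\int_Dq^a\log q\,dx}{\int_Dq^a\,dx}\tag{6}$$

for a suitable exponent $a$. This quantity is positive when the rough parts of the surface are the densely sampled ones. It vanishes if $q$ is constant or if $\lambda$ is a multiple of Lebesgue measure on $D$.

### 3.1 Noisy observations

For each $\nu$, put $a=d/(2s)$ and $b=H/s$. Define

$$\Psi(\nu)=\frac1d\log\Big\{\Gamma(a)\Gamma(2-a)\int_Dq^a\,dx\Big\}+\frac1{2H}\log\Big\{\Gamma(1+b)\Gamma(1-b)\int_Dq^{1-b}\,d\lambda\Big\},\tag{7}$$

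with $\Psi=\infty$ when $b\ge1$. Where finite, $\Psi$ is strictly convex in $1/s$, so it has a unique minimizer $\nu^*$ on $[\nu_-,\nu_+]$.

Let MSE be the average over the sites of the squared difference between $f$ and its kriging estimate at the fitted parameters. Let KV be the average over the sites of the kriging variance of $f$ that the fitted model reports, treating its parameters as known.

**Theorem 1**—*Under the assumptions of Section 2, let $\eta_0>0$, and estimate $\beta\ge0$ and $\eta^2\ge0$ freely.*

*(a) The estimate $\hat\nu$ converges to $\nu^*$.*

*(b) The limit $\nu^*$ is less than, equal to or greater than $H$ according as $\Delta_{d/(2H+d)}$ is positive, zero or negative.*

*(c) Both MSE and KV are asymptotic to positive multiples of $n^{-2H/(2H+d)}$, and*

$$\mathrm{MSE}/\mathrm{KV}\to\nu^*/H .$$

*The same conclusions hold if the data come from surfaces $f_n$ with $\int_D(f_n-f)^2=o(n^{-2H/(2H+d)})$.*

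Thus the stationary model reports the correct average error exactly when it finds the correct smoothness. Under uniform sampling it does both, however unevenly the roughness is distributed. The proof is given in Appendix 3.

### 3.2 Exact observations

Without noise, the likelihood is governed by the scale of the gaps between sites, and the irregularity of the design does not average out in the same way. The conclusion is nevertheless similar.

**Theorem 2**—*Under the assumptions of Section 2, let $\eta_0=0$ and fit (1) with $\eta=0$. If $H\ge d/2$, assume also that $f\in C^\alpha$ for some $\alpha>H-d/2$.*

*(a) If $\Delta_1=0$, then $\hat\nu\to H$.*

*(b) If $\Delta_1>0$, there is $\delta>0$ such that $P(\hat\nu<H-\delta)\to1$.*

*(c) If $\Delta_1<0$, there is $\delta>0$ such that $P(\hat\nu>H+\delta)\to1$.*

The proof, in Appendix 4, identifies the counterpart of (7). With $\xi=2(\nu-H)/d$, it is

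$$\Phi(\nu)=\big(\log EZ_\nu-E\log Z_\nu\big)+\log\int_Dq^{1+\xi}\,d\lambda-\xi\int_Dq\log q\,dx .\tag{8}$$

Here $Z_\nu$ has the limiting distribution of the eigenvalues of a Matérn matrix of smoothness $H$ relative to one of smoothness $\nu$, at random sites of unit intensity. The term in parentheses is smallest at $\nu=H$. The remaining terms tilt the criterion, with slope $2\Delta_1/d$ at that point.

Theorems 1(a) and 2 also hold with $\hat\nu$ replaced by a draw from the posterior. It suffices that the parameters have independent priors with continuous positive densities, that of $\beta$ being at least a multiple of a power of $\min(\beta,1/\beta)$ (Appendix 5).

### 3.3 Consequences

**Corollary 1**—*Let $q$ be constant and $\nu_-<1/2<\nu_+$. Let $f$ be bounded and of bounded variation on $D$, with a jump set of positive $(d-1)$-dimensional measure. Then $\hat\nu\to1/2$ for noisy observations in every dimension, and for exact observations when $d\ge2$.*

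This follows from Proposition 1(a), because such an $f$ has an extension with no jump on $\partial D$ (Ambrosio, Fusco, and Pallara 2000, prop. 3.21). The limit does not depend on the shape of the borders, the size of the jumps, or the smoothness of $f$ elsewhere.

The corollary covers almost every realization of the regional model with $\nu_0>1$ and finitely many regions with Lipschitz boundaries, provided two regions that share a border have different kernel matrices. Such a realization is continuously differentiable in each region, and its jump at each point of that border has positive variance.

A true discontinuity is not needed when there is noise. Mollifying $f$ at scale $w$ changes it by $O(w)$ in squared $L^2$ norm. The last sentence of Theorem 1 therefore gives $\hat\nu\to1/2$ for infinitely differentiable surfaces whose transition zones have width $o(n^{-1/(d+1)})$. This is a precise form of the suggestion of Paciorek and Schervish.

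**Corollary 2**—*For the field of Proposition 1(b), $\hat\nu$ is consistent for $\nu_0$ if and only if $\theta$ and $\log q$ are uncorrelated under the density proportional to $q^a$. Here $a=d/(2\nu_0+d)$ for noisy observations and $a=1$ for exact ones. Positive correlation makes $\hat\nu$ asymptotically too small, and negative correlation makes it too large.*

Indeed, $\Delta_a$ is that covariance divided by the mean of $\theta$. The effect differs from preferential sampling (Diggle, Menezes, and Su 2010), because our sites are independent of the realized surface. It is enough to place more stations where the local range is short.

### 3.4 A one-parameter repair

Paciorek and Schervish (2006, sec. 5.1) proposed a spatially varying variance as a simple route to nonstationarity. One such parameter removes the bias, even though the resulting model remains wrong. Replace the covariance in (1) by

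$$\beta\,q(x)^{\gamma/2}q(y)^{\gamma/2}M_{\nu,\kappa}(x-y),$$

and estimate $\gamma\in[-\gamma_+,\gamma_+]$ along with the other parameters.

**Theorem 3**—*In the setting of Theorem 1 or Theorem 2, suppose that $q$ is known and extends to a positive, infinitely differentiable function near $\bar D$. Suppose also that $\lambda$ gives positive mass to every nonempty open subset of $D$. If $\gamma_+$ is large enough, depending on $q$, $H$ and $\lambda$, then $\hat\nu\to H$.*

The proof is given in Appendix 5. The theorem applies to every field in Proposition 1(b) and requires no model for $\theta$.

## 4 Illustration

Consider noisy observations of a piecewise smooth surface in the plane with a jump along a smooth curve. Let the sampling density be constant outside a narrow band around the curve, and change continuously to $c$ times that value on the curve. As the band shrinks, the first integral in (7) sees only the background density, while the second sees only the density on the curve. Differentiating (7) and using the reflection formula for the gamma function, we find that an interior minimizer satisfies

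$$\log c=(\nu+1)\Big(2-\frac1\nu\Big)-\pi\cot\frac{\pi}{\nu+1}-\pi\cot\frac{\pi}{2(\nu+1)} .\tag{9}$$

**Table 1.** Relative sampling density on the border, and the smoothness that it produces.

| $c$ | 4.25 | 2.23 | 1 | 0.32 | 0.13 | 0.064 |
|---|---|---|---|---|---|---|
| $\nu^*$ | 0.1 | 0.25 | 0.5 | 1 | 1.5 | 2 |
| limit of MSE/KV | 0.2 | 0.5 | 1 | 2 | 3 | 4 |

The surface is the same in every column. Sampling the border about a third as densely as the rest of the domain turns the exponential model into the model with $\nu=1$, and makes the reported variance half the actual error.

## 5 Discussion

We have shown that the fitted Matérn smoothness reflects both the surface and the sampling network. Under uniform random sampling it estimates the exponent $H$, which equals 1/2 for a piecewise smooth surface with a jump. Evidence for the exponential covariance therefore need not be evidence that the surface is rough at typical points.

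The results have limits. They are asymptotic, and do not show that the 217 Colorado stations are in the limiting regime. Our working model is isotropic, whereas Paciorek and Schervish also fitted a geometric anisotropy, and our range is confined to a compact interval. For exact observations with $\Delta_1\ne0$, we prove the direction of the bias but not that $\hat\nu$ converges.

Two extensions seem of particular interest. One is to allow a noise variance that decreases with $n$, which would connect (7) and (8). The other is to carry out the repair of Section 3.4 with an estimated sampling density.

## 6 Appendix 1: Roughness

For a radial function $\psi$, put

$$\langle\psi\rangle=(2\pi)^{-d}\int\psi(\omega)|\omega|^{-2H-d}\,d\omega .$$

**Lemma 1**—*Let $f$ have roughness $(H,\lambda)$, and let $\varepsilon\to0$.*

*(a) Let $\psi$ be real, continuous and radial, with $|\psi|\le C\min(|\omega|^{2H+\alpha},|\omega|^{2H-\alpha})$ for some $\alpha>0$. For smooth $\chi$ and $\chi'$,*

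$$\varepsilon^{-2H}(2\pi)^{-d}\int\psi(\varepsilon\omega)\,\widehat{\chi f}\ \overline{\widehat{\chi'f}}\,d\omega\to\langle\psi\rangle\int\chi\chi'\,d\lambda .$$

*(b) Let $e_\varepsilon(g)(z)\ge0$ depend only on the values of $g$ within distance $O(\varepsilon)$ of $z$. Suppose that $\int e_\varepsilon(\chi f)\,dz\to\int\chi^2d\lambda'$ for a finite measure $\lambda'$ and all smooth $\chi$. Then $e_\varepsilon(f)\,dz\to\lambda'$ weakly.*

*Proof:* For (a), polarization lets us take $\chi'=\chi$. Push the measure $\varepsilon^{-2H}|\widehat{\chi f}|^2d\omega$ forward by $\omega\mapsto\varepsilon|\omega|$. By (3), its mass on $(t,\infty)$ converges for each $t>0$ and is at most $Ct^{-2H}$. This gives convergence on compact subsets of $(0,\infty)$. Summing over dyadic intervals shows that the remainder is uniformly small.

For (b), taking $\chi=1$ shows that the total masses converge. Taking $\chi=1$ near a closed set $F$, and shrinking its support, gives $\limsup\int_Fe_\varepsilon(f)\le\lambda'(F)$. The portmanteau theorem applies. Q.E.D.

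*Proof of Proposition 1:* (a) Let $g=\chi f$. In one dimension,

$$t^{-1}\int(g(x+t)-g(x))^2dx=\iint(1-|x-y|/t)_+\,dg(x)\,dg(y).$$

This tends to the sum of the squared jumps as $t\to0$, and it is at most $2\|g\|_\infty$ times the total variation. In $d$ dimensions, apply this on lines parallel to a vector $u$. On almost every such line, the jumps of $g$ are those at the crossings of its jump set $J$ (Ambrosio et al. 2000, thm. 3.108). Dominated convergence and the area formula give

$$t^{-1}\int(g(x+tu)-g(x))^2dx\to\int_J[g]^2\,|u\cdot\mathbf n|,$$

where $[g]$ is the jump and $\mathbf n$ is the unit normal. Average over a standard normal $u$ and use Plancherel's identity:

$$2(2\pi)^{-d}\int(1-e^{-t^2|\omega|^2/2})|\hat g|^2d\omega=t\sqrt{2/\pi}\int_J[g]^2+o(t).$$

For a finite measure $F$ on $[0,\infty)$, if $\tau^{-1/2}\int(1-e^{-\tau x})\,dF(x)\to A$ as $\tau\to0$, then $x^{1/2}F(x,\infty)\to A/\sqrt\pi$ (Bingham, Goldie, and Teugels 1987, cor. 8.1.7; the case $A=0$ is immediate). Hence $t\int_{|\omega|>t}|\hat g|^2\to(2\pi)^d\pi^{-1}\int_J[g]^2$, which is (3).

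(b) The mean does not affect (3), so take it to be zero. Let $s_0=\nu_0+d/2$, and absorb the cutoff into $\chi$. By (2), the covariance of $\chi f$ is $(2\pi)^{-d}\int e^{i\zeta\cdot(x-y)}A(x,y,\zeta)\,d\zeta$, where

$$A\propto\chi(x)\chi(y)\sigma(x)\sigma(y)|\Sigma(x)|^{1/4}|\Sigma(y)|^{1/4}(4\nu_0+\zeta^T\bar\Sigma\zeta)^{-s_0}.$$

With $F=\widehat{\chi f}$, and $\hat A$ the transform in the first two arguments,

$$EF(\omega)\overline{F(\omega')}=(2\pi)^{-d}\int\hat A(\omega-\zeta,\zeta-\omega',\zeta)\,d\zeta .$$

All derivatives of $A$ in $(x,y)$ are $O((1+|\zeta|)^{-2s_0})$, so $\hat A$ decays rapidly in its first two arguments. Therefore

$$|EF(\omega)\overline{F(\omega')}|\le C(1+|\omega|)^{-s_0}(1+|\omega'|)^{-s_0}(1+|\omega-\omega'|)^{-d-1}.\tag{10}$$

By dominated convergence, $E|F(\omega)|^2=\int A(x,x,\omega)\,dx+o(|\omega|^{-2s_0})$.

It follows that $t^{2\nu_0}\int_{|\omega|>t}|F|^2$ has the limiting mean required by (3) and (5). By (10), its variance is $O(t^{-d})$. The Borel–Cantelli lemma along $t=j^2$, together with monotonicity of the tail integral, gives (3) almost surely for each $\chi$. In particular, $f$ lies in the Besov space $B^{\nu_0}_{2,\infty}$. Multiplication by $C^r$ functions is bounded on this space for $r>\nu_0$, so a countable dense family of $\chi$ suffices.

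Finally, (10) and Schur's test show that the covariance of $\chi f$ is dominated by a multiple of $M_{\nu_0,1}$. Kolmogorov's criterion then gives the Hölder property, as it does for the stationary field. Q.E.D.

## 7 Appendix 2: Matérn matrices

Constants below are uniform for $\nu$ in a compact subset of $(0,\infty)$. Fix an integer $r>H+\nu_++d/2+1$. We write $\|\cdot\|_{(s)}$ for the $L^2$ Sobolev norm of order $s$.

A random function $T_n$ of the parameters has *lower limit* $T$ if, for each parameter value and each number $t$ below the value of $T$ there, we have $T_n>t$ throughout some fixed neighborhood with probability tending to one. Upper limits are defined likewise, and *limit* means both. On a compact parameter set, finitely many neighborhoods suffice.

For weights $c_i$ at distinct points $x_i$, put $\hat c(\omega)=\sum c_ie^{-i\omega\cdot x_i}$ and

$$\|c\|^2_{\nu,\kappa}=\sum_{i,j}c_ic_jM_{\nu,\kappa}(x_i-x_j)=(2\pi)^{-d}\int|\hat c|^2(\kappa^2+|\omega|^2)^{-s}\,d\omega .\tag{11}$$

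If $K$ is the matrix of this form, then

$$y^TK^{-1}y=\sup_c\frac{(c^Ty)^2}{\|c\|^2_{\nu,\kappa}}=\min_{u(x_i)=y_i}(2\pi)^{-d}\int|\hat u|^2(\kappa^2+|\omega|^2)^{s}\,d\omega .\tag{12}$$

This quantity increases when points are added or $\kappa$ is increased.

*Periodization.* For distributions supported in $\bar D$, the Sobolev norms on $\mathbb R^d$ and on a large torus are equivalent. Thus, for $\kappa$ in a compact interval and a fixed lattice $\Omega$,

$$\|c\|_{\nu,\kappa}^2\asymp\sum_{\omega\in\Omega}|\hat c(\omega)|^2(1+|\omega|^2)^{-s}.\tag{13}$$

Removing the $j$ lowest frequencies from the right side leaves a form with trace at most $Cnj^{1-2s/d}$. Hence the $j$th largest eigenvalue of $K$ is at most $Cnj^{-2s/d}$.

*Separation.* Suppose the points are at least $\tau$ apart. The Ingham inequalities (Kahane 1962) state that $\int|\hat c|^2\asymp\tau^{-d}|c|^2$ over any cube of side $C_d/\tau$, for a constant $C_d$. Tile frequency space by such cubes, with one centered at the origin. For $\kappa\le C/\tau$ and $\nu'<\nu$, we obtain

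$$\|c\|^2_{\nu,\kappa}\ge C^{-1}\tau^{2\nu}|c|^2,\qquad\|c\|^2_{\nu',\kappa}\le C\tau^{-2(\nu-\nu')}\|c\|^2_{\nu,\kappa}.\tag{14}$$

The first bound uses only the central cube. For the second, compare the integrands on that cube, and note that the other cubes contribute at most $C\tau^{2\nu'}|c|^2$.

With probability tending to one the sites are $n^{-3/d}$ apart, so the eigenvalues of $V$ lie within a factor $n^C$ of $\beta+\eta^2$. Consequently, on any region $n^{-A}\le\beta+\eta^2\le n^A$, the function $\ell$ has a Lipschitz constant that is polynomial in $n$.

*Contrasts.* A *grid* is a rigid motion of the partition of $\mathbb R^d$ into cubes of side $L$. Its *cores* are the concentric cubes of side $(1-\delta)L$. A *contrast of order $m$* is a set of weights that annihilates polynomials of degree less than $m$. For $m\ge r$, (11) is finite on contrasts even when $\kappa=0$.

The next lemma uses the familiar fact that vanishing moments remove long-range interactions (Beylkin, Coifman, and Rokhlin 1991). It assumes nothing about the positions of the points within the cores.

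**Lemma 2**—*Given $\delta\in(0,1)$, the following holds for all large $m$, all grids and $0<\kappa\le1/L$. If $c_B$ are contrasts of order $m$ in finitely many distinct cores $B$, then*

$$(1-\delta)\sum_B\|c_B\|_{\nu,\kappa}^2\le\Big\|\sum_Bc_B\Big\|_{\nu,\kappa}^2\le(1+\delta)\sum_B\|c_B\|_{\nu,\kappa}^2 .$$

*Moreover, $\|c_B\|^2_{\nu,\kappa}\le CL^{2(\nu-\nu')}\|c_B\|^2_{\nu',\kappa}$ for $\nu'<\nu$.*

*Proof:* By scaling, take $L=1$. Let $B'$ be the concentric cube of side $1-\delta/2$, and let $\zeta$ be a smooth cutoff supported in $B'$ and equal to 1 on $B$. For a contrast $c$ in $B$, a smooth $g$ and a polynomial $P$ of degree less than $m$,

$$\Big|\sum c_ig(x_i)\Big|\le C\|c\|_{\nu,\kappa}\|\zeta(g-P)\|_{(s)}\le C\|c\|_{\nu,\kappa}\|g-P\|_{C^{r-1}(B')}.$$

Modulo polynomials of degree less than $r$, the functions with $\sup_{B'}|\nabla^rg|\le1$ form a precompact subset of $C^{r-1}(B')$. Polynomials are dense in that space. Hence

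$$\Big|\sum c_ig(x_i)\Big|\le\epsilon_m\|c\|_{\nu,\kappa}\sup_{B'}|\nabla^rg|,\qquad\epsilon_m\to0.\tag{15}$$

The scale mixture representation

$$M_{\nu,\kappa}(x)=\frac1{\Gamma(s)(4\pi)^{d/2}}\int_0^\infty t^{\nu-1}e^{-\kappa^2t-|x|^2/(4t)}\,dt$$

gives $|\nabla^{2r}M_{\nu,\kappa}(x)|\le C|x|^{2\nu-2r}$, uniformly in $\kappa$. Apply (15) in each variable. The inner product of contrasts $c$ and $c'$ in cores with centers $z\ne z'$ is then at most $C\epsilon_m^2|z-z'|^{2\nu-2r}\|c\|\,\|c'\|$ in absolute value. Since $2r-2\nu>d$, Schur's test proves the first assertion.

For the second, compare the integrands in (11) on $|\omega|\ge1$. On $|\omega|<1$, use $|\hat c(\omega)|\le C|\omega|^r\|c\|_{\nu',\kappa}$, which follows from (15). Q.E.D.

Finally, fix a high-pass filter $h=(1-\varphi_0)^r$, where $\varphi_0\ge0$ is the Fourier transform of a smooth, radial, compactly supported probability density. Then $0\le h\le1$ and $h=O(|\omega|^{2r})$, and $1-h$ is the transform of a smooth compactly supported function.

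## 8 Appendix 3: Proof of Theorem 1

To serve Theorem 3 as well, we include the variance function $v=q^\gamma$. Theorem 1 is the case $v=1$, which needs no smoothness of $q$. Put $p=qv$ on $\bar D$ and $p=0$ elsewhere. Let

$$\varepsilon=n^{-1/(2H+d)},\qquad N=\varepsilon^{-d}=n\varepsilon^{2H},\qquad\beta/\eta^2=n^{-1}(k/\varepsilon)^{2s}.$$

The last equation defines a new parameter $k\in[0,\infty]$. For a nonnegative even function $S$, define

$$G[S]_{ij}=\frac{\sqrt{v(X_i)v(X_j)}}{n(2\pi)^{d}}\int e^{i\omega\cdot(X_i-X_j)}S(\varepsilon\omega)\,d\omega .$$

Then $V=\eta^2(I+G)$, where $G=G[S_n]$ and $S_n=k^{2s}(\varepsilon^2\kappa^2+|\omega|^2)^{-s}$. Put $S_\infty=(k/|\omega|)^{2s}$, $W=G(I+G)^{-1}$ and $\mathbf f=(f(X_i)-\mu)_i$. Define

$$T_1=\log\det(I+G),\qquad T_2=\operatorname{tr}W,\qquad T_3=\mathbf f^T(I+G)^{-1}\mathbf f .$$

We first establish the following limits for $0<k<\infty$, where $c_0=A_d/(2\pi)^d$:

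$$\frac{T_1}N\to\frac{c_0}d\,\Gamma(a)\Gamma(1-a)\,k^d\int_Dp^a\,dx,\qquad\frac{T_2}{T_1}\to a,\tag{16}$$

$$\frac{T_3}N\to\int_D\Big\langle\frac q{1+pS_\infty}\Big\rangle d\lambda=\frac{c_0}{2H}\,\Gamma(1+b)\Gamma(1-b)\,k^{-2H}\int_Dqp^{-b}\,d\lambda .\tag{17}$$

The limit (17) is infinite when $s\le H$.

In proving these we may hold $\gamma$ fixed. Multiplication by a function close to 1 in $C^r$ changes (11) by a factor close to 1. A small change in $\gamma$ therefore changes $G$, in the positive semidefinite order, by no more than a small change in $k$ does.

**Step 1: The traces.** We need a discrete version of the eigenvalue asymptotics of Widom (1963). For integrable $S$, and for $\varphi\in C^1$ with bounded derivative and $\varphi(0)=0$, we claim that

$$N^{-1}\operatorname{tr}\varphi(G[S])\to(2\pi)^{-d}\iint\varphi(p(x)S(\omega))\,dx\,d\omega .\tag{18}$$

First let $S$ be smooth and compactly supported, and expand $N^{-1}E\operatorname{tr}G[S]^j$ over closed paths of indices. After a change of variables, the paths with distinct indices contribute $(2\pi)^{-d}\int p^j\int S^j+o(1)$. Paths with $l<j$ distinct indices contribute $O((N/n)^{j-l})$, by integrating along a spanning tree.

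Let $g_i$ be the eigenvalues of $G[S]$. The moments of the expected measure $N^{-1}\sum g_i\delta_{g_i}$ thus converge to those of a compactly supported measure. Integrating the bounded continuous function $\varphi(t)/t$ gives (18) in expectation.

By interlacing, deleting a site changes $\operatorname{tr}\varphi(G[S])$ by at most a constant times the deleted diagonal entry, which is $O(N/n)$. The Efron–Stein inequality gives a variance of $O(N^2/n)$. General $S$ follow by approximation, since

$$|\operatorname{tr}\varphi(G[S])-\operatorname{tr}\varphi(G[S'])|\le C\operatorname{tr}G[\,|S-S'|\,]\le CN\|S-S'\|_{L^1}.$$

Now let $\varphi(t)$ be $\log(1+t)$ or $t/(1+t)$, and split $S_n$ at $|\omega|=\delta$. The outer part is covered by (18), and the last inequality supplies local uniformity. The inner part is at most $C\delta^2(\varepsilon^2\kappa^2+|\omega|^2)^{-s-1}$ for large $n$. By the eigenvalue bound following (13), its contribution to $\operatorname{tr}\varphi$ is at most $C\delta^{d/(s+1)}N$.

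For these concave $\varphi$, the map $G\mapsto\operatorname{tr}\varphi(G)$ is monotone and subadditive (Rotfel'd's inequality; Bhatia 1997, chap. 4). Letting $\delta\to0$ shows that $N^{-1}\operatorname{tr}\varphi(G)$ has the limit (18) with $S=S_\infty$. Evaluating the radial integrals gives (16).

**Step 2: Lower limit of $T_3$.** Let $g=f/\sqrt v$, which has roughness $(H,\lambda/v)$. Let $g_0$ be smooth, compactly supported and equal to $1/\sqrt v$ on $D$. Then

$$T_3=\min_u\Big\{\sum_iv(X_i)\,(g-\mu g_0-u)(X_i)^2+\frac n{(2\pi)^{d}}\int\frac{|\hat u|^2}{S_n(\varepsilon\omega)}\,d\omega\Big\}.\tag{19}$$

Let $\mathcal K$ consist of the functions $|\omega|^{2r}\hat\phi(\omega)$ with $\phi$ real, smooth, radial and compactly supported. Every smooth radial function with compact support away from the origin is $|\omega|^{2r}$ times a limit, in the Schwartz topology, of such $\hat\phi$. Hence $\mathcal K$ is dense in each of the weighted spaces of radial $L^2$ functions used below.

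Choose finitely many disjoint small open cubes with closures in $D$. In the $j$th, choose a smooth cutoff $0\le\chi_j\le1$, and let $p_j$ be the infimum of $p$. For $\psi_j\in\mathcal K$, define $w$ by

$$\hat w(\omega)=\sum_j\psi_j(\varepsilon\omega)\,\widehat{\chi_jg}(\omega).$$

For small $\varepsilon$, the $j$th term of $w$ is supported in the $j$th cube. Also $w$ is bounded, $\int w^2=O(\varepsilon^{2H})$ by Lemma 1, and $\int wg_0=O(\varepsilon^{2r})$. Put

$$\Xi(y)=\sum_i\frac{w(X_i)}{q(X_i)}\,y(X_i)-n\int wy .$$

We may assume that $T_3\le AN$ for a constant $A$. We claim that the minimizer $u$ in (19) satisfies $\Xi(g-\mu g_0-u)=o_P(N)$, uniformly near the given parameter value.

Let $g_1$ be $g$ mollified at scale $\varepsilon$, and put $y=u+\mu g_0-g_1$. Since $g-g_1$ is bounded and deterministic, $\Xi(g-g_1)=O_P(\sqrt N)$. For $0<c<\min(H,1/2)$, the norm $\|g\|_{(c)}$ is finite. Together with $T_3\le AN$, this gives

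$$\varepsilon^s\|y\|_{(s)}=O(\varepsilon^c),\qquad n^{-1}\sum y(X_i)^2=O_P(\varepsilon^{2c}).$$

The sampling inequality of Arcangéli, López de Silanes, and Torrens (2007) states that, for $s'>d/2$ and small fill distance $\tau$,

$$\|y\|^2_{L^2(D)}\le C\Big(\tau^{2s'}\|y\|_{(s')}^2+\tau^d\sum y(X_i)^2\Big).$$

Here $\tau=O_P((\log n/n)^{1/d})$, which is smaller than $\varepsilon$ by a power of $n$. Taking $s'$ to be the smallest value of $s$ in a small neighborhood, we obtain $\|y\|_{L^2(D)}=o_P(1)$.

Let $\chi$ be a smooth cutoff supported in $D$ and equal to 1 on the cubes. By Fourier inversion and the Cauchy–Schwarz inequality,

$$\Xi(y)^2\le\int|\widehat{\chi y}|^2(1+|\varepsilon\omega|^2)^{s'}d\omega\ \cdot\int|\Xi(e^{i\omega\cdot})|^2(1+|\varepsilon\omega|^2)^{-s'}d\omega .$$

The first factor is $o_P(1)$. The second is free of the parameters and is $O_P(N^2)$, because $E|\Xi(e^{i\omega\cdot})|^2=O(N)$. This proves the claim.

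Apply the inequality $vt^2\ge2(w/q)t-w^2/(q^2v)$ to each residual in (19). The sum of the last terms is $n\int w^2/p+O_P(\sqrt N)$. Using the claim and completing the square in $\hat u$, we find

$$T_3\ge n\Big\{2\int wg-\int\frac{w^2}p-(2\pi)^{-d}\int\bar S(\varepsilon\omega)|\hat w|^2\,d\omega\Big\}-o_P(N),$$

where $\bar S$ is the supremum of $S_\infty$ over the neighborhood. By Lemma 1(a) and $\chi_j^2\le\chi_j$,

$$\frac{T_3}N\ge\sum_j\big\langle2\psi_j-\psi_j^2(p_j^{-1}+\bar S)\big\rangle\int\frac{\chi_j}v\,d\lambda-o_P(1).$$

Shrinking the neighborhood replaces $\bar S$ by $S_\infty$. The supremum of the bracket over $\psi_j\in\mathcal K$ is then $\langle p_j/(1+p_jS_\infty)\rangle$, which may be infinite. Refining the cubes and cutoffs gives (17) as a lower limit.

**Step 3: Upper limit of $T_3$.** Let $s>H$. The mean changes $\sqrt{T_3}$ by $O(\sqrt n\,\varepsilon^s)=o(\sqrt N)$, so take $\mu=0$. Let $\chi_j$ now be a finite smooth partition of unity on the support of $g$, and let $p_j$ be the supremum of $p$ on the support of $\chi_j$. In (19), use

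$$\hat u(\omega)=\sum_j\varphi_j(\varepsilon\omega)\,\widehat{\chi_jg}(\omega),\qquad\varphi_j\in(1-h)+\mathcal K .$$

The residual $g-u$ is bounded, so the sum in (19) equals $n\int p(g-u)^2+O_P(\sqrt N)$. Put $\varphi_x=\sum_j\chi_j(x)\varphi_j$. By both parts of Lemma 1,

$$\varepsilon^{-2H}(g-u)^2\,dx\to\langle(1-\varphi_x)^2\rangle\,d\lambda/v\quad\text{weakly}.$$

By part (a), the penalty divided by $N$ has upper limit $\int\langle\varphi_x^2/S_\infty\rangle\,d\lambda/v$. The term $\varepsilon^2\kappa^2$ is negligible because $s>H$, and the bound is locally uniform because the $\varphi_j$ decay rapidly.

Since $p$ is upper semicontinuous, convexity gives the upper limit

$$\sum_j\big\langle p_j(1-\varphi_j)^2+\varphi_j^2/S_\infty\big\rangle\int\frac{\chi_j}v\,d\lambda .$$

The infimum of the bracket over $\varphi_j$ is $\langle p_j/(1+p_jS_\infty)\rangle$. Refining the partition, and using $\lambda(\partial D)=0$, completes the proof of (17).

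**Step 4: The likelihood.** Let $\ell_0=n\log\eta_0^2+|e|^2$, which corresponds to the true conditional law of $Y$. Let $J$ be the limit of $(T_1-T_2+T_3/\eta_0^2)/N$. At a fixed parameter value with $\eta=\eta_0$ and $J<\infty$, a variance calculation gives

$$\ell-\ell_0=NJ+o_P(N).\tag{20}$$

We now bound $\ell$ from below over the whole parameter space. For a large constant $A$, we may discard the region where $\beta+\eta^2\notin[n^{-A},n^A]$. There $\ell\ge n\log n$, because of the determinant when $\beta+\eta^2$ is large and because of the quadratic form when it is small. On the remaining region, the polynomial Lipschitz bound lets us work on a net of polynomial size, at a cost of $o(1)$ in $\ell$.

*Large $k$.* Fix a large $k_1$. At $k=k_1$, the symbol $S_n$ exceeds $9/\min_{\bar D}p$ on a ball whose radius is a fixed multiple of $k_1$. By (18) and monotonicity, $G$ then has at least $c_1k_1^dN$ eigenvalues above 8, with $c_1$ independent of $k_1$ and of the other parameters. By the bound following (13), at least $n/2$ of its eigenvalues are below 1.

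For $k\ge k_1$, the matrix $V$ is proportional to this $G$ plus $tI$ for some $t\in[0,1]$. Hence at least $c_1k_1^dN$ eigenvalues $t_i$ of $V/\eta_0^2$ lie outside $(1/2,2)$. Markov's inequality for the square root of the likelihood ratio gives, conditionally on the sites,

$$P(\ell-\ell_0\le x)\le e^{x/4}\prod_i\Big(\frac{2\sqrt{t_i}}{1+t_i}\Big)^{1/2}\le\exp(x/4-c_2k_1^dN).$$

A union bound over the net shows that $\ell-\ell_0\ge c_2k_1^dN$ for all $k\ge k_1$, with probability tending to one.

*Bounded $k$.* For $k\le k_1$, write $\ell=n\log\eta^2+T_1+Q/\eta^2$, where

$$Q=T_3+2\eta_0e^T(I+G)^{-1}\mathbf f+\eta_0^2\big(|e|^2-e^TWe\big).$$

Here $T_2=O(N)$. By Gaussian concentration, simultaneously over the net, $e^TWe=T_2+o(N)$ and the cross term is at most $\sqrt{T_3}\log n$ in absolute value. Minimizing over $\eta$ gives $\ell\ge n\log(Q/n)+n+T_1$. Since $N=o(n)$ and $|e|^2=n+O_P(\sqrt n)$, it follows that for every constant $A'$,

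$$\ell-\ell_0\ge T_1-T_2+\min(T_3,A'N)/\eta_0^2-o_P(N)$$

uniformly. Small $k$ are excluded by this bound, because $T_1\ge T_2$, $T_3$ decreases in $k$, and (17) diverges as $k\to0$.

Comparing with (20), we conclude that outside any neighborhood of the set of minimizers of $J$, the function $\ell$ exceeds its minimum by a positive multiple of $N$.

By (16) and (17), $J=J_1k^d+J_2k^{-2H}$, where $J_1$ and $J_2$ are free of $k$. Its minimum over $k$ is attained at a single point, and is an increasing function of $d^{-1}\log J_1+(2H)^{-1}\log J_2$. For $v=1$, this expression is $\Psi$ plus a constant. This proves (a), and shows that $\hat k$ converges to some $k^*\in(0,\infty)$.

For (b), differentiate $\Psi$ with respect to $1/(2s)$ at $\nu=H$, where $a+b=1$. The gamma terms cancel, and the derivative is $-\Delta_a$. Strict convexity gives the result.

**Step 5: The error.** At the estimates, $Q/n\to\eta_0^2$, so $\hat\eta\to\eta_0$. Hence $n\,\mathrm{KV}=\hat\eta^2T_2\sim\eta_0^2T_2$.

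The vector of errors is $\eta_0We-(I+G)^{-1}\mathbf f$. Concentration on the net, as above, gives

$$n\,\mathrm{MSE}=\mathbf f^T(I+G)^{-2}\mathbf f+\eta_0^2\operatorname{tr}W^2+o_P(N).$$

If $G$ is replaced by $xG$, then $T_3$ is convex in $x$ and $T_2$ is concave. Their limits are proportional to $x^{-b}$ and $x^a$, so their derivatives at $x=1$ converge as well. Therefore

$$\mathbf f^T(I+G)^{-2}\mathbf f\sim(1-b)T_3,\qquad\operatorname{tr}W^2\sim(1-a)T_2 .$$

The equation $\partial J/\partial k=0$ gives $T_3/\eta_0^2\sim(1-a)T_2/b$. Hence $\mathrm{MSE}/\mathrm{KV}\to(1-a)/b=\nu^*/H$.

Finally, replacing $f$ by $f_n$ changes $\mathbf f$, and therefore $\sqrt{T_3}$, by $o_P(\sqrt N)$. Nothing else in the proof is affected. Q.E.D.

## 9 Appendix 4: Proof of Theorem 2

Now let $\varepsilon=n^{-1/d}$. Divide all coordinates by $\varepsilon$, so that the sites have local intensity $q$. Let $K$ and $K_0$ be the matrices of $\|\cdot\|^2_{\nu,\varepsilon\kappa}$ and $\|\cdot\|^2_{H,\varepsilon}$ at the rescaled sites. Let $z_1,\dots,z_n$ be the eigenvalues of $K^{-1}K_0$, and put $Q=\mathbf f^TK^{-1}\mathbf f$. After minimizing over $\beta$,

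$$\frac\ell n=\log\frac{Q}{n\varepsilon^{2H}}-\frac1n\sum_j\log z_j+\text{terms free of the parameters}.\tag{21}$$

We show that the first two terms have lower limit $\Phi(\nu)$, and that they converge to $\Phi(\nu)$ at fixed parameters with $|\nu-H|<d/2$.

**Step 1: Extreme eigenvalues.** Let $t=|\nu-H|$ and $0<\tau\le1$. Let $n_\tau$ count the rescaled sites that have a neighbor within distance $\tau$, so that $En_\tau\le Cn\tau^d$. On weights that vanish at these sites, (14) bounds the rougher of the two forms by $C\tau^{-2t}$ times the smoother.

By (13), the smoother form is at most $C\tau^{-2t}$ times the rougher on weights whose Fourier coefficients, in the original units, vanish for $|\omega|\le\tau/\varepsilon$. This imposes at most $Cn\tau^d$ constraints, and none are needed if $\tau<\varepsilon$. The minimax principle gives

$$\#\{j:\max(z_j,1/z_j)>C\tau^{-2t}\}\le Cn\tau^d+n_\tau .\tag{22}$$

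Thus the $\log z_j$ are uniformly integrable, simultaneously over the parameters. If $t<d/2$, so are the $z_j$ and the $1/z_j$.

**Step 2: The limiting spectrum.** Fix $\delta>0$, and choose $m\ge r$ by Lemma 2. Choose finitely many disjoint open cubes $D_l\subset D$ that cover all but $\delta$ of both $|D|$ and $\lambda(D)$, and on each of which $q$ varies by a factor of at most $1+\delta$. By Poissonization and thinning, with probability tending to one the rescaled sample contains independent Poisson processes on the sets $D_l/\varepsilon$, with constant intensities $q_l=(1-\delta)\inf_{D_l}q$.

Take a grid of side $L$. Call a core *good* if it lies in some $D_l/\varepsilon$ and its Poisson points are at least $1/R$ apart. Let $\mathcal V_B$ be the space of contrasts of order $m$ on those points, and let $\mathcal V$ be the direct sum over good cores. If $L$ and then $R$ are large, the law of large numbers gives $\dim\mathcal V\ge(1-C\delta)n$ with probability tending to one.

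On a good core, $|\hat c(\omega)|\le C\min(1,|\omega|^m)|c|$, and $\|c\|^2_{\nu,0}\ge|c|^2/C$ by (14). Dominated convergence in (11) shows that $\|c\|^2_{\nu',\varepsilon\kappa}/\|c\|^2_{\nu,0}$ lies within $1\pm\delta$, uniformly over good cores, for $\nu'$ near $\nu$ and large $n$. By Lemma 2, therefore,

$$c^TKc=(1+O(\delta))\sum_B\|c_B\|^2_{\nu,0},\qquad c^TK_0c=(1+O(\delta))\sum_B\|c_B\|_{H,0}^2\tag{23}$$

for $c\in\mathcal V$, throughout a neighborhood of $\nu$.

By interlacing, the empirical distribution of the $\log z_j$ is within $O(\delta)$, in Lévy distance, of the one obtained by pooling the eigenvalues of the individual cores. The cores in each $D_l/\varepsilon$ are independent and identically distributed, so the pooled distribution has a deterministic limit.

Apply this first to uniform sampling on the unit cube. The deterministic limits for different $\delta$ all approximate the same empirical distributions, so they form a Cauchy family as $\delta\to0$. Let their limit be the law of $\log Z_\nu$. It depends only on $d$, $H$ and $\nu$, and $Z_H=1$.

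At intensity $q_l$, scaling multiplies the eigenvalues of a core by $q_l^{\xi}$. For general $q$, the $z_j$ therefore have the limiting distribution of $q(X)^\xi Z_\nu$, where $X\sim q$ is independent of $Z_\nu$. With Step 1, this gives $E|\log Z_\nu|<\infty$ and the limit

$$\frac1n\sum_j\log z_j\to E\log Z_\nu+\xi\int_Dq\log q\,dx .\tag{24}$$

**Step 3: Lower limit of $Q$.** Restrict the supremum in (12) to $\mathcal V$. By (23),

$$Q\ge(1-C\delta)\sum_BQ_B,\qquad Q_B=\sup_{c\in\mathcal V_B}\frac{(c^T\mathbf f)^2}{\|c\|^2_{\nu,0}},$$

where $Q_B=0$ if $B$ is not good. The variables $Q_B$ are independent, and they do not depend on $\mu$ or $\kappa$.

Consider a core with intensity $q_l$ and a uniformly random orientation. Let $c^1,c^2,\dots$ be an orthonormal basis of $\mathcal V_B$ for $\|\cdot\|_{\nu,0}$, taken to be empty if the core is not good. Put

$$\psi_l(\omega)=E\sum_j|\hat c^{\,j}(\omega)|^2 .$$

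This function is radial, continuous, bounded and $O(|\omega|^{2m})$. For data from a function $F$, the integral of $EQ_B$ over all positions of the core is $(2\pi)^{-d}\int\psi_l|\hat F|^2$, by Plancherel's identity. Moreover, $\langle\psi_l\rangle=E\sum_j\|c^j\|^2_{H,0}$ is the expected sum of the eigenvalues of the core.

Average over all shifts and rotations of the grid. By both parts of Lemma 1, the average of $E\sum_BQ_B$ is at least

$$n\varepsilon^{2H}\Big\{\sum_lL^{-d}\langle\psi_l\rangle\,\lambda(D_l)-o(1)\Big\}.$$

For each $n$, choose a deterministic grid that attains at least this average.

Subtracting a Taylor polynomial from $f$ shows that $Q_B\le C\varepsilon^{2\alpha}$. Here $\alpha$ is the Hölder exponent, which we may take below $m$, or $\alpha=0$ if $H<d/2$. In either case $\varepsilon^{2\alpha}=o(n\varepsilon^{2H})$. The variance of $\sum_BQ_B$ is at most $C\varepsilon^{2\alpha}$ times its mean, so the sum is asymptotic to its mean.

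By Step 2, for every $T$ we have $L^{-d}\langle\psi_l\rangle\ge q_l^{1+\xi}E\min(Z_\nu,T)-o(1)$ as $\delta\to0$. Letting $\delta\to0$ and then $T\to\infty$, we conclude that $Q/(n\varepsilon^{2H})$ has lower limit

$$EZ_\nu\int_Dq^{1+\xi}\,d\lambda .\tag{25}$$

**Step 4: Convergence of $Q$ when $|\nu-H|<d/2$.** Fix the parameters. Absorb the mean into $f$ by a smooth cutoff, which leaves the roughness unchanged. Split $F(x)=f(\varepsilon x)$ as $F_1+F_2$, where $\hat F_2(\omega)=h(R\omega)\hat F(\omega)$ and $R$ is a new large constant.

By (12) and Lemma 1(a), the quadratic form of $F_1$ is at most $(CR^{2H-2s}+o(1))\,n\varepsilon^{2H}$. Since $s>H$, this is negligible for large $R$. It remains to bound the form of $F_2$.

We use a dual version of IMS localization (Cycon, Froese, Kirsch, and Simon 1987, chap. 3). Let $U$ be the unit ball. Let $\chi$ be smooth, radial and supported in $U$, with $0\le\chi\le1$ and $\int\chi^2\ge(1-\delta)|U|$. Put $\chi_z(x)=\chi((x-z)/L)$ and $\kappa_0=A/L$. If $A$ is large, independently of $L$, then for all weights $c$,

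$$\int\|\chi_zc\|^2_{\nu,\kappa_0}\,dz\le(1+\delta)L^d\Big(\int\chi^2\Big)\|c\|^2_{\nu,\kappa_0},\qquad\|\chi_0c\|^2_{H,\kappa_0}\le(1+\delta)\|c\|^2_{H,\kappa_0}.\tag{26}$$

To see this, scale to $L=1$. A frequency shift by $\omega'$ changes $(A^2+|\omega|^2)^{1/2}$ by a factor of at most $1+|\omega'|/A$. The first expression in (26) convolves the spectral density with $(2\pi)^{-d}|\hat\chi|^2$, which gives the first bound. For the second, move the weight inside the convolution with $\hat\chi$. The main term is bounded using $\sup\chi\le1$. The relative error is at most $\int|\hat\chi(\omega')|\{(1+|\omega'|/A)^{H+d/2}-1\}\,d\omega'$, which tends to zero as $A\to\infty$.

Let $Q_z$ be the form (12) for the data $\chi_zF_2$, the parameters $(\nu,\kappa_0)$ and the sites in $z+LU$. Use the identity

$$c^Ty=\Big(L^d\int\chi^2\Big)^{-1}\int(\chi_zc)^T(\chi_zy)\,dz$$

together with the Cauchy–Schwarz inequality, (26) and $\varepsilon\kappa\le\kappa_0$. The form of $F_2$ is then at most

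$$(1+C\delta)\,(L^d|U|)^{-1}\int Q_z\,dz .\tag{27}$$

With probability tending to one, the sample is contained in a Poisson process of intensity $(1+\delta)q$. Passing to this process only increases (27). Cover $\bar D$ by finitely many small cubes with $\lambda$-null boundaries. For $\varepsilon z$ in one of them, bound $EQ_z$ by its value at a constant intensity $\bar q$ that slightly exceeds the intensity near that cube. The corresponding Fourier multiplier is

$$\psi(\omega)=h(R\omega)^2\,E\,Q^\circ(\chi_0e^{i\omega\cdot}),$$

where $Q^\circ$ is the form (12), extended to complex data, for a Poisson process of intensity $\bar q$ in $LU$.

We check that Lemma 1 applies to $\psi$. Let this process have $n'$ points, and let $\tau$ be the smaller of 1 and their minimum separation. Then

$$Q^\circ(\chi_0e^{i\omega\cdot})\le Cn'\min(1+|\omega|,\,1/\tau)^{2\nu}.$$

The bound in terms of $\tau$ comes from (14). For the other, multiply $\chi_0e^{i\omega\cdot}$ by a cutoff that equals 1 at the points and varies at scale $(1+|\omega|)^{-1}$ around them. The product is an interpolant whose squared Sobolev norm of order $s$ is at most $Cn'(1+|\omega|)^{2s-d}$.

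Now $E[n'\tau^{-t}]<\infty$ for $t<d$. Hence $\psi$ is continuous and is $O(|\omega|^{2H'})$ at infinity, for any $H'$ with $\max(0,\nu-d/2)<H'<H$. It is also radial and $O(|\omega|^{4r})$ at the origin, as Lemma 1 requires.

For large $L$, we have $h(R\omega)^2|\omega|^{-2H-d}\le(1+\delta)(\kappa_0^2+|\omega|^2)^{-H-d/2}$. With the second bound in (26), this gives

$$\langle\psi\rangle\le(1+\delta)^2\,E\operatorname{tr}\big(K_{\nu,\kappa_0}^{-1}K_{H,\kappa_0}\big),$$

where the matrices are those of (11) at the Poisson points. Given $n'$, these points form a dilated uniform sample from $U$, with inverse range $A$ before dilation. Steps 1 and 2, which allow any fixed inverse range in $K_0$, show that the expected trace is asymptotic to $L^d|U|\,\bar q^{\,1+\xi}EZ_\nu$ as $L\to\infty$.

Lemma 1 now shows that the expectation of (27), divided by $n\varepsilon^{2H}$, is asymptotically at most (25) plus an arbitrarily small error. The constants are chosen in the order $\delta$, $R$, $\chi$, $A$, $L$, and then $n\to\infty$. Combining this bound in expectation with the lower bound of Step 3, Markov's inequality shows that $Q/(n\varepsilon^{2H})$ converges to (25).

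**Step 5: The shape of $\Phi$.** Put $\Lambda(\nu)=\log EZ_\nu-E\log Z_\nu\in[0,\infty]$. We use uniform sampling on the unit cube, with $\kappa=1$, to establish two properties.

First, $\Lambda(\nu)>0$ for $\nu\ne H$. Apply Lemma 2 with $\delta=1/2$ to a grid of small side $\tau$. The number of cores with enough points to carry a nonzero contrast is at least $c(\tau)n$ with probability tending to one, for some $c(\tau)>0$. On the span of these contrasts, the lemma bounds the smoother form by $C\tau^{2|\nu-H|}$ times the rougher. Since $\tau$ is arbitrary, $\log Z_\nu$ has unbounded support, and Jensen's inequality is strict.

Second, $\Lambda(H+t)=O(t^2)$. Write $K_t$ for the matrix with smoothness $H+t$. The Cauchy–Schwarz inequality in (11) gives $K_0K_t^{-1}K_0\preceq K_{-t}$. Fix $0<t_0<\min(H,d/2)$. The function $(\cosh(tx)-1)/t^2$ increases with $|t|$, so comparing spectral densities gives, for $|t|\le t_0$,

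$$K_t+K_{-t}-2K_0\preceq(t/t_0)^2(K_{t_0}+K_{-t_0}).$$

Consequently,

$$\sum_j(z_j+z_j^{-1}-2)\le(t/t_0)^2\operatorname{tr}\big\{K_0^{-1}(K_{t_0}+K_{-t_0})\big\}.$$

By (22), the right side has expectation at most $Cnt^2$. Applying $\log x\le x-1$ twice, and then Fatou's lemma, we obtain

$$\Lambda(H+t)\le E(Z_{H+t}+Z_{H+t}^{-1}-2)\le Ct^2 .$$

**Step 6: Conclusion.** The remaining terms of (8) form a smooth convex function of $\xi$, with derivative $\Delta_1$ at zero. Hence

$$\Phi(\nu)-\Phi(H)\ge\Lambda(\nu)+\xi\Delta_1\ \text{ for all }\nu,\qquad\Phi(\nu)-\Phi(H)=\xi\Delta_1+O(\xi^2)\ \text{ near }H .$$

If $\Delta_1=0$, then $\Phi(\nu)>\Phi(H)$ for every $\nu\ne H$. By (21), (24), (25) and compactness, on the set $|\nu-H|\ge\delta$ the profiled $\ell$ exceeds its value at $H$ by a positive multiple of $n$. This proves (a).

If $\Delta_1>0$, then $\Phi\ge\Phi(H)$ on $[H,\nu_+]$, while $\Phi(\nu_1)<\Phi(H)$ for some $\nu_1$ slightly below $H$. The lower limits hold on an open neighborhood of $[H,\nu_+]$, and Step 4 applies at $\nu_1$. This proves (b), and (c) is symmetric. Q.E.D.

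## 10 Appendix 5: Proof of Theorem 3 and the posterior statements

*Proof of Theorem 3:* If $q$ is constant, $\gamma$ is absorbed in $\beta$, and Theorems 1 and 2 apply. Assume that it is not.

For noisy observations, Appendix 3 already includes $\gamma$. With $y=(1+\gamma)/(2s)$, the criterion that replaces $\Psi$ is

$$\frac{\log\{\Gamma(a)\Gamma(2-a)\}}d+\frac{\log\{\Gamma(1+b)\Gamma(1-b)\}}{2H}+\Big[\frac1d\log\int_Dq^{dy}\,dx+\frac1{2H}\log\int_Dq^{1-2Hy}\,d\lambda\Big].$$

For exact observations, apply Appendix 4 to $fq^{-\gamma/2}$, which has roughness $(H,q^{-\gamma}\lambda)$, and add $\gamma\sum\log q(X_i)$ to the log determinant. In Step 3, the mean now changes $(\sum_BQ_B)^{1/2}$ by $O(\sqrt n\,\varepsilon^m)$, which is negligible. Local uniformity in $\gamma$ follows from the matrix comparison made before Step 1 of Appendix 3. With $y=\xi-\gamma$, the criterion that replaces $\Phi$ is

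$$\Lambda(\nu)+\Big[\log\int_Dq^{1+y}\,d\lambda-y\int_Dq\log q\,dx\Big].$$

In both cases, the part outside the square brackets is uniquely minimized at $\nu=H$, and the bracket is a convex function of $y$ alone. Because $\lambda$ has full support and $q$ is not constant, the bracket has positive slope as $y\to\infty$ and negative slope as $y\to-\infty$. It therefore attains its minimum at a finite $y$. If $\gamma_+$ is large enough, this $y$ is available when $\nu=H$. Every minimizer of the criterion then has $\nu=H$, and the preceding arguments give $\hat\nu\to H$. Q.E.D.

*The posterior:* On each set of values of $\nu$ excluded in Theorems 1(a) and 2, we showed that $\ell$ exceeds its value at a comparison point by a positive multiple of $N$ or of $n$. At that point, $\beta$ lies between two powers of $n$. By the Lipschitz bound of Appendix 2, $\ell$ changes by at most 1 on a ball of polynomially small radius around the point. This ball has prior mass at least $n^{-C}$. The posterior mass of the excluded set is therefore at most $n^Ce^{-cN}$ or $n^Ce^{-cn}$, with probability tending to one. Q.E.D.
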